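\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cR}{\mathcal{R}}

\title{Sharp Thresholds for Distributed Q-Learning with Local Costs\\ on Acyclic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how close distributed Q-learning can come to the centralized Linear Quadratic Regulator (LQR) when each of $L$ physically coupled agents learns the Q-factor of its own cost. We consider the state tracking scheme of Wang, Lin, Jafarkhani and Zhang in its ideal form, with exact global states and exact Q-factors. Suppose that the interconnection graph is acyclic, the state weights are normalized to the identity, and the system matrix has norm at most $a<1$. Started from the zero gain, the iteration converges, and we determine the worst-case ratio of its limiting cost to the optimal cost. For fixed $a$, over agents of all dimensions, this ratio is bounded if $a<1/\sqrt2$, of order $\sqrt L$ if $a=1/\sqrt2$, and of order $(4a^2(1-a^2))^{-L}$ if $a>1/\sqrt2$. In the last case, learning can be exponentially worse than applying no control. For acyclic networks with identity input matrices and weights, started from stabilizing local gains, the threshold is $\sqrt2$ and the growth rate above it is exactly $a^2/4+1/a^2$ per agent. If arbitrary stabilizing initial gains are allowed, a three-agent example rules out any finite ratio for every $a>0$.
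\end{abstract}

\section{Introduction}

Many engineered networks consist of subsystems that act on one another physically but are controlled separately. In the Linear Quadratic Regulator (LQR) formulation, every subsystem, or agent, pays a quadratic cost on its own state and input, and the network is judged by the sum of these costs. When the model is unknown, it is attractive to let each agent run Q-learning \cite{bradtke} on the cost that it can measure.

Such an agent lacks two kinds of information. It does not see the states of distant agents, and it does not see the costs that its actions impose on them. Wang, Lin, Jafarkhani and Zhang \cite{wang} address the first deficit by \emph{state tracking}, a consensus protocol that gives each agent an estimate of the global state. The agent then fits the Q-factor of its local cost and improves its own controller. Their Lemma~1 and Theorem~1 state that this procedure approaches the centralized optimal gain from any stabilizing initial gain.

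The second deficit remains, however well the state is tracked. Policy iteration on separate costs is known to seek a Nash equilibrium \cite{ligajic,nortmann}, which in general differs from the optimum. One may still hope for an approximation guarantee that does not deteriorate with the size of the network. Whether it exists determines how much can be gained from better trackers, denser communication or longer evaluation phases.

In this work, we remove all tracking and estimation errors and ask what the method then achieves. On acyclic networks the answer depends sharply on the norm of the system matrix. The lower bounds come from cascades in which every agent, by protecting itself, slightly amplifies the disturbance that it passes on. The upper bounds come from an energy inequality showing that no cascade can amplify faster.

Our contributions are as follows.
\begin{itemize}
\item For acyclic networks with identity state weights, $\|A\|\le a<1$ and zero initial gain, we find the worst-case cost ratio over agents of all dimensions, up to a factor that depends only on $a$ (Theorem~\ref{thm:general}). A guarantee independent of $L$ exists if and only if $a<1/\sqrt2$.
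\item For acyclic networks of fully actuated agents with control weight $rI$ and stabilizing local initial gains, we show that the threshold is $\sqrt{1+1/r}$. We find the order of the ratio up to and at the threshold, and its exact exponential rate above it (Theorem~\ref{thm:full}). Scalar agents suffice for these lower bounds.
\item The lower bounds apply to every learning rule whose limit is a feedback Nash equilibrium of the local costs. For the iteration of \cite{wang} with arbitrary stabilizing initial gains, we also show that no finite guarantee exists, however weak the coupling (Proposition~\ref{prop:init}).
\end{itemize}
In particular, the convergence to the optimal gain stated in \cite{wang} fails for the error-free iteration. We do not analyze the finite-sample recursion that is designed to approximate this iteration.

\section{Related Work}

{\bf Distributed Q-learning.} Q-learning for a single LQR problem goes back to \cite{bradtke} and builds on Hewer's policy iteration \cite{hewer}. The scheme studied here is that of \cite{wang}, which combines local costs with coupled dynamics. A different approach is taken in \cite{syed}, where the coupling graphs decide which other agents' costs enter each Q-function. Our bounds measure the loss from leaving those costs out.

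{\bf Linear quadratic games.} Player-by-player policy iteration is a standard method for computing feedback Nash equilibria \cite{ligajic,nortmann}. It is also known that noncooperative controllers can perform badly on coupled plants \cite{rawlings}. The closest quantitative work is that of Ba\c{s}ar and Zhu \cite{basarzhu}, who define the price of anarchy of a differential game and bound it when all players act on one scalar state. The mean field case is treated in \cite{carmona}, and \cite{salizzoni} compares the costs of equilibria numerically. We are not aware of earlier matching bounds, or of a threshold, in terms of the norm and size of a physically coupled network.

{\bf Limits of networked control.} Langbort and Delvenne \cite{langbort} introduced worst-case cost ratios for designs that use only local model information; see also \cite{farokhi}. In their fully actuated discrete-time class a ratio of $2$ is achievable, so the exponential loss below is not explained by a lack of model information. Amplification along a cascade is the subject of string stability \cite{seiler,middleton}, where it is derived from restrictions on sensing and communication. Our agents observe the entire state.

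Two classical tools enter the proofs. Inequality \eqref{eq:contraction} is the elementary direction of the description of block contractions \cite{dkw}. The hard instances are built from all-pass sections, and one estimate uses the associated Laguerre basis \cite{wahlberg}.

\section{Problem Formulation}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm of a matrix or the $\ell_2$ norm of a sequence. The inner product of sequences is $\langle\cdot,\cdot\rangle$. A matrix is \emph{Schur} if its spectral radius is less than one. A block matrix $M$ is \emph{triangular} if $M_{ij}=0$ for $j>i$, and $M_i$ denotes its $i$-th block row. The vectors $X^{\le i}$ and $X^{<i}$ consist of the first $i$ and the first $i-1$ blocks of $X$. The corresponding leading principal submatrices of $M$ are $M^{\le i}$ and $M^{<i}$.

\subsection{Multi-Agent System Model}
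As in \cite{wang}, Agent $i\in\{1,\dots,L\}$ has dynamics and cost
\begin{equation}\label{eq:model}
x_i(t+1)=\sum_{j=1}^L A_{ij}x_j(t)+B_iu_i(t),\qquad
J_i=\sum_{t\ge0}\big(x_i(t)^\top P_ix_i(t)+u_i(t)^\top R_iu_i(t)\big).
\end{equation}
We take $P_i$ and $R_i$ positive definite. Replacing $x_i$ by $P_i^{1/2}x_i$, we assume from now on that $P_i=I$, and $\|A\|$ is always measured in these coordinates. The agents may have different dimensions; adding unused coordinates makes the dimensions equal.

The stacked system is $X(t+1)=AX(t)+BU(t)$ with $B$ block diagonal. Let $E_i$ be the matrix for which $x_i=E_i^\top X$. A gain $K$, used as $U=KX$, is \emph{stabilizing} if $F=A+BK$ is Schur. The minimum of $J=\sum_iJ_i$ from $X(0)=X_0$ is denoted by $J^*(X_0)$. Note that $J^*(X_0)\ge|X_0|^2$.

A \emph{feedback Nash equilibrium} is a family of policies $u_i=\pi_i(X)$, not necessarily linear, with the following property. From every initial state, no agent can lower its own cost by using another input sequence while the others keep their policies.

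\section{Distributed Q-learning with Local Costs}

We now describe the iteration of \cite{wang} when the tracked state equals $X$ and the Q-factors are exact.

{\bf Policy evaluation.} Under a stabilizing gain $K$, the cost of Agent $i$ from the state $X$ is $X^\top S_iX$, where
\begin{equation}\label{eq:lyap}
S_i=E_iE_i^\top+K_i^\top R_iK_i+F^\top S_iF.
\end{equation}
In \cite{wang} this cost is written as a function of $x_i$ alone, but on a coupled network it depends on the other states as well. The Q-factor is
\[
Q_i(X,u_i)=|x_i|^2+u_i^\top R_iu_i+X_+^\top S_iX_+,\qquad X_+=FX+E_iB_i(u_i-K_iX).
\]
It is a quadratic form in $(X,u_i)$, which is the class of functions fitted in \cite{wang}.

{\bf Policy improvement.} All agents simultaneously minimize their Q-factors over $u_i$. This gives $K^{(q+1)}=\Psi(K^{(q)})$, where
\begin{equation}\label{eq:psi}
\Psi_i(K)=K_i-N_i^{-1}\big(R_iK_i+B_i^\top E_i^\top S_iF\big),\qquad N_i=R_i+B_i^\top E_i^\top S_iE_iB_i.
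\end{equation}
A stabilizing gain is therefore a fixed point exactly when
\begin{equation}\label{eq:fixed}
R_iK_i+B_i^\top E_i^\top S_iF=0\qquad\text{for all }i.
\end{equation}

\section{Convergence and Efficiency Analysis}

In this section, we identify the limit of \eqref{eq:psi} and bound its cost from both sides. We use two assumptions.

\begin{assumption}[Acyclic Interconnection]\label{as:acyclic}
The agents are numbered so that $A$ is triangular.
\end{assumption}

\begin{assumption}[Initial Gain]\label{as:init}
The gain $K^{(1)}$ is stabilizing and triangular.
\end{assumption}

Assumption~\ref{as:acyclic} places no restriction on the blocks $A_{ii}$. Assumption~\ref{as:init} covers all stabilizing local (block diagonal) gains, and it covers $K^{(1)}=0$ when $\|A\|<1$. Section~\ref{sec:init} shows that it cannot be omitted.

\begin{lemma}[Limit of the Iteration]\label{lem:limit}
Under Assumptions \ref{as:acyclic} and \ref{as:init}, the following hold.
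\begin{itemize}
\item[(a)] The iterates are stabilizing and converge to a stabilizing triangular gain $K^\circ$ that does not depend on $K^{(1)}$.
\item[(b)] The policies $u_i=K_i^\circ X$ form the unique feedback Nash equilibrium.
\item[(c)] For every $\varepsilon>0$ there is a neighborhood of $(A,K^{(1)})$, with no triangularity imposed, in which the iterates are stabilizing and converge to a gain within $\varepsilon$ of $K^\circ$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof Sketch]
The diagonal blocks follow Hewer's iteration, and the other blocks converge one row after another. At the limit, the Jacobian of $\Psi$ is nilpotent. Appendix~\ref{app:limit} gives the complete proof.
\end{proof}

Let $J^\circ(X_0)$ be the total cost under $K^\circ$. For $0<a<1$, define the worst-case ratio
\[
\cR_L(a)=\sup\frac{J^\circ(X_0)}{J^*(X_0)}.
\]
The supremum is over $X_0\ne0$ and all networks of $L$ agents with triangular $A$ and $\|A\|\le a$. The dimensions and the matrices $B_i$ and $R_i$ are arbitrary. For $a,r>0$, define $\cR_L^r(a)$ in the same way for \emph{fully actuated} agents, meaning $B_i=I$ and $R_i=rI$. The experiments in \cite{wang} use such agents with $r=1$. Both classes admit a gain satisfying Assumption~\ref{as:init}, namely $0$ and $-\mathrm{diag}(A_{11},\dots,A_{LL})$.

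We treat the two classes together through the following parameters.
\begin{center}
\begin{tabular}{lccc}
\toprule
Agents & $\kappa$ & $\delta$ & value of $a$ at which $\delta=0$\\
\midrule
General & $1-a^2$ & $2a^2-1$ & $1/\sqrt2$\\
Fully actuated & $1/r$ & $a^2-1-1/r$ & $\sqrt{1+1/r}$\\
\bottomrule
\end{tabular}
\end{center}
In either class, with the convention $1/0=\infty$, put
\begin{equation}\label{eq:params}
\gamma=1+\frac{\max\{\delta,0\}^2}{4\kappa a^2},\qquad
\Lambda=\min\Big\{a\sqrt{L/\kappa},\ \frac{2a^2}{|\delta|}\Big\}.
\end{equation}

\begin{lemma}[Cost of the Limit]\label{lem:upper}
Every network in either class satisfies $J^\circ(X_0)\le(1+2\Lambda\gamma^L)|X_0|^2$.
\end{lemma}

\begin{proof}[Proof Sketch]
Let $C_i$ be the cost of Agent $i$, excluding the charge for its initial state. We follow a quantity $w_i\ge0$ that records the slack in the bound $\|A^{\le i}\|\le a$ along the trajectory. Agent $i$ can be disturbed only through the slack left by its predecessors. Together with its optimality condition, this gives
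\[
a^2(w_i-w_{i-1})\le\delta C_i-\kappa C_i^2/w_{i-1},\qquad w_0=|X_0|^2.
\]
The sign of $\delta$ decides whether the slack can grow, and the quadratic term limits its growth to a factor $\gamma$ per agent. Appendix~\ref{app:upper} gives the complete proof.
\end{proof}

\begin{lemma}[Hard Networks]\label{lem:lower}
Let $L\ge2$, and consider the supremum of $J^\circ(X_0)$ over $|X_0|=1$ and the networks of a class.
\begin{itemize}
\item[(a)] For general agents, it is at least $a^2\Lambda\gamma^{L-1}/14$.
\item[(b)] For scalar fully actuated agents, it is at least $c_r\Lambda$ if $\delta\le0$, and at least $c_{r,a}\gamma^L/L$ if $\delta>0$.
\end{itemize}
Here and below, $c_r$ and $c_{r,a}$ are positive constants that depend only on their subscripts and may change between statements.
\end{lemma}

\begin{proof}[Proof Sketch]
In (a), each agent offsets an incoming disturbance with an actuator whose effect spills over to later agents. In the limit of cheap control and long internal memory, the inequality above becomes an equality for every agent but the first. In (b), $A$ is an all-pass function of the shift matrix. Appendices \ref{app:general} and \ref{app:full} give the complete proofs.
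\end{proof}

These lemmas yield the main results.

\begin{theorem}[General Agents]\label{thm:general}
For $L\ge2$ and $0<a<1$,
\[
\frac{a^2(1-a^2)}{14}\,\Lambda\gamma^{L-1}\ \le\ \cR_L(a)\ \le\ 1+2\Lambda\gamma^L.
\]
In particular, for fixed $a$ and $L\to\infty$,
\[
\cR_L(a)=\begin{cases}
\Theta(1), & a<1/\sqrt2,\\
\Theta(\sqrt L), & a=1/\sqrt2,\\
\Theta\big((4a^2(1-a^2))^{-L}\big), & a>1/\sqrt2.
\end{cases}
\]
The lower bound remains valid when $J^*$ is replaced by the cost of the zero input.
\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:upper} and $J^*(X_0)\ge|X_0|^2$. The zero input costs at most $|X_0|^2/(1-a^2)$, so the lower bound follows from Lemma~\ref{lem:lower}(a). If $\delta\ne0$, then $\Lambda$ is constant for large $L$. If $\delta=0$, then $\Lambda=\sqrt L$. Finally, $(2a^2-1)^2+4a^2(1-a^2)=1$ gives $\gamma=1/(4a^2(1-a^2))$ for $\delta>0$.
\end{proof}

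\begin{theorem}[Fully Actuated Agents]\label{thm:full}
Let $L\ge2$ and $a,r>0$. Then $\cR_L^r(a)\le1+2\Lambda\gamma^L$, and
\[
\cR_L^r(a)\ge\begin{cases}c_r\Lambda,& a\le\sqrt{1+1/r},\\ c_{r,a}\,\gamma^L/L,& a>\sqrt{1+1/r}.\end{cases}
\]
The lower bounds hold already for scalar agents. In particular, for $r=1$ the ratio is bounded in $L$ if $a<\sqrt2$, is $\Theta(\sqrt L)$ if $a=\sqrt2$, and satisfies
\[
\lim_{L\to\infty}\cR_L^1(a)^{1/L}=\frac{a^2}{4}+\frac1{a^2}\qquad\text{if }a>\sqrt2.
\]
\end{theorem}

\begin{proof}
The control $U=-AX$ shows that $|X_0|^2\le J^*(X_0)\le(1+ra^2)|X_0|^2$. Apply Lemmas \ref{lem:upper} and \ref{lem:lower}(b). For $r=1$ and $a>\sqrt2$, we have $\gamma=1+(a^2-2)^2/(4a^2)=a^2/4+1/a^2$.
\end{proof}

By Lemma~\ref{lem:limit}(b), the lower bounds bind every method that reaches a feedback Nash equilibrium of the local costs, whatever it communicates. By Lemma~\ref{lem:limit}(c) and continuity of the cost, each hard instance lies in an open set of system matrices and initial gains on which \eqref{eq:psi} does almost as badly. This set contains networks in which every pair of agents is coupled in both directions.

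\section{Examples}

\subsection{Learning Can Be Worse than No Control}
In the construction of Appendix~\ref{app:general}, take $a^2=0.8$, $n=4$, $\varrho=0.1808$ and $b^2=1/2$. Each agent has at most five states and one input. In the notation of that appendix, $\theta=2$, $y=1/2$ and $m=9/8$. Without control, every unit initial state costs at most $5$. Started from the zero gain, the iteration converges to a controller for which, by \eqref{eq:chain}, some unit initial state costs at least
\[
3.2\,\big((9/8)^{L-1}-1\big).
\]
For $L=101$ this exceeds $4\times10^5$. Exponential loss thus occurs with agents of fixed dimension.

\subsection{Impact of the Initial Gain}\label{sec:init}
State tracking lets an agent react to states that have no physical influence on it. Once the initial gain may do so, no bound on $\|A\|$ helps.

\begin{proposition}[Arbitrary Stabilizing Initial Gains]\label{prop:init}
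For every $\varepsilon>0$, there is an acyclic network of three scalar agents with $B_i=R_i=1$ and $\|A\|=3\sqrt2\,\varepsilon$ on which $\Psi$ has a stabilizing fixed point with cost at least $\varepsilon^{-2}J^*(X_0)$ for some $X_0\ne0$.
\end{proposition}

\begin{proof}
Let $\lambda\in(0,1)$ solve $\lambda^4+10\lambda^2=1$, and set
\[
A=\begin{bmatrix}0&0&0\\0&0&0\\3&-3&0\end{bmatrix},\qquad
F=\begin{bmatrix}\lambda-\lambda^{-1}&-\lambda^{-1}&1\\ \lambda^{-1}&\lambda^{-1}-\lambda&-1\\ 1&-1&0\end{bmatrix},\qquad K=F-A.
\]
The rows satisfy $F_1+F_2=\lambda F_3$, $F_1F=\lambda F_1$ and $F_2F=-\lambda F_2$. Hence $F$ has eigenvalues $0,\pm\lambda$, and $K$ is stabilizing. Also $K_1=F_1$, $K_2=F_2$ and $K_3=-2F_3$.

For $i=1,2$ we have $S_i=E_iE_i^\top+2F_i^\top F_i/(1-\lambda^2)$ and $F_{ii}F_iF=(\lambda^2-1)F_i$. Therefore $E_i^\top S_iF=-F_i=-K_i$. For the third agent,
\[
S_3=E_3E_3^\top+5\sum_{t\ge0}(F_3F^t)^\top F_3F^t,\qquad F_3F^t=\lambda^{t-1}\big(F_1+(-1)^tF_2\big).
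\]
The last entry of $F_3F^t$ vanishes for even $t$. For odd $t$ it equals $2\lambda^{t-1}$, and $F_3F^{t+1}=\lambda^{t+1}F_3$. Thus
\[
E_3^\top S_3F=\Big(1+\frac{10\lambda^2}{1-\lambda^4}\Big)F_3=2F_3=-K_3,
\]
and \eqref{eq:fixed} holds.

Now replace $(A,K)$ by $(DAD^{-1},DKD^{-1})$ with $D=\mathrm{diag}(1,1,\varepsilon)$. This replaces $S_i$ by $D_{ii}^2D^{-1}S_iD^{-1}$ and preserves stability and \eqref{eq:fixed}. The new system matrix has norm $3\sqrt2\,\varepsilon$ and annihilates $X_0=E_3$, so $J^*(X_0)=1$. The new gain applies $u_1(0)=1/\varepsilon$.
\end{proof}

This is consistent with Lemma~\ref{lem:limit}(b). Agent 1 could lower its cost by using $u_1=0$, but the other two agents would then have the unstable pole $1/\lambda$. The iteration does not make that move.

\section{Conclusions and Future Work}

We have determined the worst-case performance of error-free Q-learning with local costs on acyclic networks with stabilizing triangular initial gains. A guarantee independent of the network size exists exactly below the norm $1/\sqrt2$ for general agents, and below $\sqrt{1+1/r}$ for fully actuated agents. Above these values the worst-case loss is exponential even with perfect state information.

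Two questions remain open. The first is the threshold for the iteration on networks with cycles, started from the zero gain. Our lower bound shows that it is at most $1/\sqrt2$, and Remark~\ref{rem:open} shows that this value is exact for the related notion of open-loop equilibrium. The second is the factor $L$ between the two bounds of Theorem~\ref{thm:full} above the threshold.

\begin{thebibliography}{99}
\bibitem{bradtke} S. J. Bradtke, B. E. Ydstie and A. G. Barto. Adaptive linear quadratic control using policy iteration. In \emph{American Control Conference}, 1994.
\bibitem{wang} H. Wang, S. Lin, H. Jafarkhani and J. Zhang. Distributed Q-learning with state tracking for multi-agent networked control. arXiv:2012.12383, 2020.
\bibitem{ligajic} T.-Y. Li and Z. Gaji\'c. Lyapunov iterations for solving coupled algebraic Riccati equations of Nash differential games and algebraic Riccati equations of zero-sum games. In \emph{New Trends in Dynamic Games and Applications}. Birkh\"auser, 1995.
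\bibitem{nortmann} B. Nortmann, A. Monti, M. Sassano and T. Mylvaganam. Nash equilibria for linear quadratic discrete-time dynamic games via iterative and data-driven algorithms. \emph{IEEE Trans. Automatic Control}, 69, 2024.
\bibitem{hewer} G. Hewer. An iterative technique for the computation of the steady state gains for the discrete optimal regulator. \emph{IEEE Trans. Automatic Control}, 16, 1971.
\bibitem{syed} S. P. Q. Syed and H. Bai. Exploiting inter-agent coupling information for efficient reinforcement learning of cooperative LQR. arXiv:2504.20927, 2025.
\bibitem{rawlings} J. B. Rawlings and B. T. Stewart. Coordinating multiple optimization-based controllers: New opportunities and challenges. \emph{J. Process Control}, 18, 2008.
\bibitem{basarzhu} T. Ba\c{s}ar and Q. Zhu. Prices of anarchy, information, and cooperation in differential games. arXiv:1103.2579, 2011.
\bibitem{carmona} R. Carmona, C. V. Graves and Z. Tan. Price of anarchy for mean field games. arXiv:1802.04644, 2018.
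\bibitem{salizzoni} G. Salizzoni, S. Hall, B. Nortmann and M. Kamgarpour. Stability and equilibrium selection in receding horizon linear-quadratic games. arXiv:2612.03437, 2026.
\bibitem{langbort} C. Langbort and J.-C. Delvenne. Distributed design methods for linear quadratic control and their limitations. \emph{IEEE Trans. Automatic Control}, 55, 2010.
\bibitem{farokhi} F. Farokhi, C. Langbort and K. H. Johansson. Optimal structured static state-feedback control design with limited model information for fully-actuated systems. arXiv:1112.3839, 2011.
\bibitem{seiler} P. Seiler, A. Pant and K. Hedrick. Disturbance propagation in vehicle strings. \emph{IEEE Trans. Automatic Control}, 49, 2004.
\bibitem{middleton} R. H. Middleton and J. H. Braslavsky. String instability in classes of linear time invariant formation control with limited communication range. \emph{IEEE Trans. Automatic Control}, 55, 2010.
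\bibitem{dkw} C. Davis, W. M. Kahan and H. F. Weinberger. Norm-preserving dilations and their applications to optimal error bounds. \emph{SIAM J. Numerical Analysis}, 19, 1982.
\bibitem{wahlberg} B. Wahlberg. System identification using Laguerre models. \emph{IEEE Trans. Automatic Control}, 36, 1991.
\bibitem{lancaster} P. Lancaster and L. Rodman. \emph{Algebraic Riccati Equations}. Oxford University Press, 1995.
\end{thebibliography}

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Proof of Lemma \ref{lem:limit}}\label{app:limit}

We use Hewer's theorem \cite{hewer}, \cite[Chapter 13]{lancaster}: for a single LQR problem with positive definite state and input weights, policy iteration from a stabilizing gain produces stabilizing gains that converge to the optimal gain, which is stabilizing.

{\bf (a)} Let $K$ be stabilizing and triangular. Then $X^{\le i}$ evolves autonomously, so $S_i$ vanishes outside its leading $i\times i$ blocks and $\Psi(K)$ is triangular.

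Fix $i$. Write the $i$-th block rows of $A$, $K$ and $S_i$ as $(c,h,0)$, $(k,l,0)$ and $(\sigma,s,0)$, where the first entry collects the columns $j<i$. Put $f=h+B_il$. The $i$-th block row of \eqref{eq:lyap} reads
\begin{equation}\label{eq:blocks}
s=I+l^\top R_il+f^\top sf,\qquad
\sigma-f^\top\sigma F^{<i}=f^\top sc+(R_il+B_i^\top sf)^\top k.
\end{equation}
With $N_i=R_i+B_i^\top sB_i$, the update \eqref{eq:psi} becomes
\[
l^{\rm new}=-N_i^{-1}B_i^\top sh,\qquad k^{\rm new}=-N_i^{-1}B_i^\top(sc+\sigma F^{<i}).
\]
Thus $l$ follows Hewer's iteration for $(h,B_i)$. The diagonal blocks of $F$ stay Schur and converge to Schur matrices, so all iterates are stabilizing. Moreover, $s$ converges and $R_il+B_i^\top sf\to0$.

Suppose inductively that $F^{<i}$ converges to a limit independent of $K^{(1)}$. The linear map $\sigma\mapsto\sigma-f^\top\sigma F^{<i}$ then converges to an invertible map, because both limiting matrices are Schur. By \eqref{eq:blocks},
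\[
k^{(q+1)}=\bar k^{(q)}+\mathcal L_qk^{(q)},
\]
where the linear maps $\mathcal L_q$ tend to zero and $\bar k^{(q)}$ has a limit independent of $K^{(1)}$. Hence $k^{(q)}$ is bounded and converges to that limit. This completes the induction. By continuity, $K^\circ$ satisfies \eqref{eq:fixed}.

{\bf (b)} Suppose that the agents $j<i$ use $K_j^\circ$. Then $X^{<i}(t)\to0$ whatever the other agents do, and the agents $j>i$ do not affect $J_i$. Let $S_i$ and $N_i$ correspond to $K^\circ$. By \eqref{eq:lyap} and \eqref{eq:fixed},
\[
Q_i(X,u_i)=X^\top S_iX+(u_i-K_i^\circ X)^\top N_i(u_i-K_i^\circ X),
\]
and this identity involves only $X^{\le i}$ and $u_i$. Any input sequence with finite $J_i$ has $x_i(t)\to0$. Summing over time therefore gives
\[
J_i=X_0^\top S_iX_0+\sum_{t\ge0}\big(u_i(t)-K_i^\circ X(t)\big)^\top N_i\big(u_i(t)-K_i^\circ X(t)\big).
\]
So $u_i=K_i^\circ X$ is the only optimal reply from every initial state. This shows that $K^\circ$ is an equilibrium. By induction on $i$, it also shows that every equilibrium has $\pi_i(X_0)=K_i^\circ X_0$ for all $X_0$.

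{\bf (c)} The map $\Psi$ is smooth in $(A,K)$ on the open set where $F$ is Schur. We compute its derivative at $K^\circ$. Changing one row $K_j$ with $j>i$ leaves $S_i$ and $S_iF$ unchanged, so $\partial\Psi_i/\partial K_j=0$. Next,
\[
\Psi_i=-N_i^{-1}B_i^\top E_i^\top S_i(F-E_iB_iK_i)
\]
depends on $K_i$ only through $S_i$. Differentiating \eqref{eq:lyap} in $K_i$ and using \eqref{eq:fixed} gives $dS_i=F^\top(dS_i)F$, so $dS_i=0$. Hence $\partial\Psi_i/\partial K_i=0$.

The Jacobian is therefore strictly block triangular, and in a suitable norm it has operator norm below $1/4$. Choose a small closed ball about $K^\circ$ in that norm. For all system matrices close enough to $A$, the ball consists of stabilizing gains, $\Psi$ is $1/2$-Lipschitz on it, and $\Psi$ moves its center by at most half the radius. So $\Psi$ is a contraction of the ball into itself. By (a), the orbit of $K^{(1)}$ reaches the interior of the ball after finitely many stabilizing steps. By continuity, the same is true for all nearby data. \qed

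\section{Proof of Lemma \ref{lem:upper}}\label{app:upper}

Let $|X_0|=1$ and let $X(t)$ be the trajectory under $K^\circ$. All the sequences below decay exponentially.

{\bf Optimality conditions.} Fix $i$ and keep the notation $A_i=(c,h,0)$. For $t\ge0$ define
\[
x(t)=x_i(t+1),\qquad d(t)=hx_i(t)+cX^{<i}(t),\qquad v(t)=E_i^\top S_iX(t+1).
\]
The $i$-th block row of \eqref{eq:lyap} is $E_i^\top S_i=E_i^\top+l^\top R_iK_i+f^\top E_i^\top S_iF$. By \eqref{eq:fixed}, the right side equals $E_i^\top+h^\top E_i^\top S_iF$. Consequently,
\begin{equation}\label{eq:costate}
R_iu_i(t)=-B_i^\top v(t),\qquad v(t)=x(t)+h^\top v(t+1).
\end{equation}
Put
\[
\tau=\sum_{t\ge0}u_i(t)^\top R_iu_i(t),\qquad C_i=\|x\|^2+\tau,\qquad p_i=a^2\|v\|^2-\|v-x\|^2.
\]
Then $J^\circ(X_0)=1+\sum_iC_i$. Since $x-d=B_iu_i$, we have
\begin{equation}\label{eq:tau}
\langle v,d\rangle=\langle v,x\rangle+\tau.
\end{equation}
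The second relation in \eqref{eq:costate} gives $\sum_{t\ge1}v(t)^\top hx_i(t)=\langle v-x,x\rangle$ and $\|v-x\|^2=\sum_{t\ge1}|h^\top v(t)|^2$. It follows that
\begin{align}
C_i&=v(0)^\top hx_i(0)+\sum_{t\ge0}v(t)^\top cX^{<i}(t),\label{eq:C}\\
p_i&=|h^\top v(0)|^2+\sum_{t\ge0}\big(a^2|v(t)|^2-|h^\top v(t)|^2\big)\ \ge0.\label{eq:p}
\end{align}

{\bf The slack.} For $0\le i\le L$ define
\[
w_i=\sum_{t\ge0}\Big(|X^{\le i}(t)|^2-a^{-2}|A^{\le i}X^{\le i}(t)|^2\Big)+\sum_{j>i}|x_j(0)|^2.
\]
Then $w_0=1$ and $w_i\ge0$. Since $A$ is triangular,
\begin{equation}\label{eq:increment}
a^2(w_i-w_{i-1})=a^2\|x\|^2-\|d\|^2.
\end{equation}
We claim that, for all vectors $\xi$ and $\nu$ of matching dimensions,
\begin{equation}\label{eq:contraction}
2\nu^\top c\,\xi\le\big(a^2|\nu|^2-|h^\top\nu|^2\big)+\big(|\xi|^2-a^{-2}|A^{<i}\xi|^2\big).
\end{equation}
Indeed, put $g=c\xi+hh^\top\nu$. Applying $A^{\le i}$ to the vector $(\xi,h^\top\nu)$ shows that
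\[
a^{-2}|A^{<i}\xi|^2+a^{-2}|g|^2\le|\xi|^2+|h^\top\nu|^2,
\]
and the claim follows from $a^{-2}|g|^2\ge2\nu^\top g-a^2|\nu|^2$.

For real $\lambda$, sum \eqref{eq:contraction} over $t$ with $\nu=\lambda v(t)$ and $\xi=X^{<i}(t)$. Add the inequality $2\lambda v(0)^\top hx_i(0)\le\lambda^2|h^\top v(0)|^2+|x_i(0)|^2$. By \eqref{eq:C} and \eqref{eq:p}, we obtain $2\lambda C_i\le\lambda^2p_i+w_{i-1}$ for all $\lambda$. Hence
\begin{equation}\label{eq:cs}
C_i^2\le p_iw_{i-1}.
\end{equation}

{\bf The energy inequality.} For general agents, $p_i=-\kappa\|v\|^2+2\langle v,x\rangle-\|x\|^2$. Together with \eqref{eq:tau}, this gives
\[
\kappa p_i+\|\kappa v-d\|^2=\|d\|^2-\kappa\|x\|^2-2\kappa\tau.
\]
Since $\delta+\kappa=a^2$ and $\delta+2\kappa=1$, we get
\begin{equation}\label{eq:identity}
a^2\|x\|^2-\|d\|^2=\delta C_i-\kappa p_i-\tau-\|\kappa v-d\|^2.
\end{equation}
For fully actuated agents, $d=x+\kappa v$ and $C_i=\|x\|^2+\kappa\|v\|^2$. Then $\|d\|^2+\kappa\|v-x\|^2=(1+\kappa)C_i$, and so
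\[
a^2\|x\|^2-\|d\|^2=\delta C_i-\kappa p_i.
\]
Write $C_i=y_iw_{i-1}$. If $w_{i-1}=0$, then $C_i=0$ by \eqref{eq:cs}, and we take $y_i=0$. In both classes, \eqref{eq:increment} and \eqref{eq:cs} now imply
\begin{equation}\label{eq:recursion}
a^2(w_i-w_{i-1})\le(\delta y_i-\kappa y_i^2)\,w_{i-1}.
\end{equation}

{\bf The case $\delta\le0$.} Here $w_i\le1$, so $C_i^2\le y_i^2w_{i-1}$. Summing \eqref{eq:recursion} gives
\[
|\delta|\sum_iC_i+\kappa\sum_iC_i^2\le a^2.
\]
By the Cauchy--Schwarz inequality, $\sum_iC_i\le\min\{a^2/|\delta|,\,a\sqrt{L/\kappa}\}\le\Lambda$.

{\bf The case $\delta>0$.} Put $\zeta_i=y_i-\delta/(2\kappa)$. Then \eqref{eq:recursion} reads $w_i\le(\gamma-\kappa\zeta_i^2/a^2)w_{i-1}$. Hence $w_i\le\gamma^i$. Multiplying by $\gamma^{-i}$ and summing also gives $\sum_i\gamma^{-i}\zeta_i^2w_{i-1}\le a^2/\kappa$.

Let $G=\sum_{k=1}^L\gamma^{-k}$. Then $G\le\min\{L,4\kappa a^2/\delta^2\}$ and $\sum_iw_{i-1}\le\gamma^LG$. By the Cauchy--Schwarz inequality,
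\[
\sum_iC_i\le\frac{\delta}{2\kappa}\sum_iw_{i-1}+\frac a{\sqrt\kappa}\Big(\sum_i\gamma^iw_{i-1}\Big)^{1/2}
\le\gamma^L\Big(\frac{\delta G}{2\kappa}+a\sqrt{G/\kappa}\Big).
\]
The bound on $G$ gives $\delta G/(2\kappa)\le a\sqrt{G/\kappa}\le\Lambda$, which finishes the proof. \qed

\begin{remark}[Open-Loop Equilibria on Networks with Cycles]\label{rem:open}\normalfont
Let $A$ be any matrix with $\|A\|\le a<1/\sqrt2$. Consider square-summable input sequences, each optimal for its agent given the other sequences. The first-order condition of Agent $i$ is $R_iu_i=-B_i^\top v$, where $v=E_i^\top V$ and $V$ is the square-summable solution of $V(t)=E_ix(t)+A^\top V(t+1)$.

From $\|V-E_ix\|\le a\|V\|$ and $a<1$ we get $\|v-x\|\le a\|v\|$, that is, $p_i\ge0$. With $d(t)=A_iX(t)$, identities \eqref{eq:tau} and \eqref{eq:identity} still hold. Summing the latter over $i$ gives $-a^2|X_0|^2\le\delta\sum_iC_i$, and hence
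\[
J\le\frac{1-a^2}{1-2a^2}\,|X_0|^2.
\]
On an acyclic network, the inputs generated by $K^\circ$ form such an equilibrium, by the proof of Lemma~\ref{lem:limit}(b). So for open-loop equilibria the threshold is exactly $1/\sqrt2$ over all networks.
\end{remark}

\section{Proof of Lemma \ref{lem:lower} (a)}\label{app:general}

Here and in Appendix~\ref{app:full} we use the following estimate. If $m\ge0$ and $\eta\ge\max\{0,1-m\}$, then
\begin{equation}\label{eq:geom}
\sum_{k=0}^{N-1}m^k\ge\frac1{1/N+\eta}.
\end{equation}
This is clear for $m\ge1$. For $m<1$ it follows from $m^N\le1/(1+N(1-m))$.

{\bf The network.} Fix $b\in[0,1]$, $\varrho>0$ and an integer $n\ge1$, and put $\bar b=\sqrt{1-b^2}$. A superscript $+$ denotes the next time step. Agent 1 has state $(\omega,\chi_1)$, with $B_1=0$, $R_1=1$ and
\[
\omega^+=0,\qquad\chi_1^+=a\omega.
\]
Each agent $i\ge2$ has state $(\chi_i,\xi_{i1},\dots,\xi_{in})$ and a scalar input, with $R_i=\varrho$ and
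\[
\chi_i^+=u_i,\qquad\xi_{i1}^+=a(b\chi_i+\bar bz_{i-1}),\qquad\xi_{i,k+1}^+=a\xi_{ik}\quad(1\le k<n).
\]
Here $z_i$ is the linear combination of $\chi_1,\dots,\chi_i$ defined by $z_1=\chi_1$ and $z_i=\bar b\chi_i-bz_{i-1}$. The matrix $A$ is triangular. Summing the identity
\[
(b\chi_i+\bar bz_{i-1})^2+z_i^2=\chi_i^2+z_{i-1}^2
\]
over $i\ge2$ gives $\sum_{i\ge2}(b\chi_i+\bar bz_{i-1})^2\le\sum_{i\ge1}\chi_i^2$. Hence $\|A\|\le a$.

{\bf The equilibrium.} Start from $\omega(0)=1$, with all other coordinates zero. Then $z_1(1)=a$ and $z_1(t)=0$ for $t\ne1$. The cost of Agent $i\ge2$ is
\[
J_i=(1+\varrho)\sum_{t\ge1}\Big(\chi_i(t)^2+\theta\big(b\chi_i(t)+\bar bz_{i-1}(t)\big)^2\Big),\qquad
\theta=\frac{a^2+a^4+\dots+a^{2n}}{1+\varrho}.
\]
The agent chooses $\chi_i(t)$ freely for $t\ge1$ and cannot influence $z_{i-1}$. By Lemma~\ref{lem:limit}(b), it minimizes each term of the sum. The minimizer is $\chi_i=-\theta b\bar bz_{i-1}/(1+\theta b^2)$, and the minimum is $yz_{i-1}^2$, where
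\[
y=\frac{\theta(1-b^2)}{1+\theta b^2}.
\]
It follows that $z_i=-b(1+y)z_{i-1}$. Since $b^2(1+y)=1-y/\theta$, we obtain $z_i^2=mz_{i-1}^2$ and
\begin{equation}\label{eq:chain}
J^\circ(X_0)\ge a^2y\sum_{k=0}^{L-2}m^k,\qquad\text{where } m=(1+y)(1-y/\theta).
\end{equation}
Keep $b$ and $L$ fixed, and let $n\to\infty$ and $\varrho\to0$. By continuity, the supremum in the lemma is at least the right side of \eqref{eq:chain} at $\theta=a^2/\kappa$. For this value of $\theta$,
\[
m=1+\frac{\delta y-\kappa y^2}{a^2},
\]
and $y$ takes every value in $[0,\theta]$ as $b$ varies.

{\bf Choice of $y$.} Suppose first that $L(\gamma-1)\ge1$, which forces $\delta>0$. Take $y=\delta/(2\kappa)\le\theta$, so that $m=\gamma$. Since $\gamma^{L-1}\ge1+(L-1)/L\ge3/2$,
\[
y\sum_{k=0}^{L-2}m^k=\frac{2a^2}{\delta}(\gamma^{L-1}-1)\ge\frac{\Lambda\gamma^{L-1}}3.
\]
Suppose next that $L(\gamma-1)<1$, so that $\gamma^{L-1}<e$. If $\Lambda<1$, the claim follows from $J^\circ(X_0)\ge1$. Otherwise take $y=\theta/\Lambda$. From $|\delta|/a^2\le2/\Lambda$ and $\Lambda^2\le\theta L$ we get
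\[
1-m=y\Big(\frac y\theta-\frac\delta{a^2}\Big)\le\frac{3y}\Lambda,\qquad y(L-1)\ge\frac\Lambda2.
\]
By \eqref{eq:geom}, $y\sum_{k=0}^{L-2}m^k\ge\Lambda/5\ge\Lambda\gamma^{L-1}/14$. \qed

\section{Proof of Lemma \ref{lem:lower} (b)}\label{app:full}

{\bf The network.} Put $a_*=\sqrt{1+\kappa}$, and let $Z$ be the $L\times L$ matrix with ones on the first subdiagonal and zeros elsewhere. For $h\in(-1,a_*)$ with $|h|<a$, set $b=h/a$ and
\[
A=a(bI-Z)(I-bZ)^{-1}.
\]
This matrix is triangular, with all diagonal entries equal to $h$. For every vector $\xi$,
\[
|(I-bZ)\xi|^2-|(bI-Z)\xi|^2=(1-b^2)(|\xi|^2-|Z\xi|^2)\ge0,
\]
so $\|A\|\le a$. Let $F=A+K^\circ$. By Appendix~\ref{app:limit}, $F$ is triangular and its diagonal entries all equal one number $f\in(-1,1)$, which depends only on $h$ and $r$. Define
\[
\mathcal C=\max_{|X_0|=1}J^\circ(X_0),\qquad \mathcal M=\max_{-1\le s\le1}\|(I-sF)^{-1}\|.
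\]

{\bf From the resolvent to the cost.} We first prove that
\begin{equation}\label{eq:resolvent}
\mathcal M\le2\mathcal C\qquad\text{and}\qquad\mathcal M^2\le L\,\frac{1+|f|}{1-|f|}\,\mathcal C.
\end{equation}
The matrix $W=\sum_{t\ge0}(F^t)^\top F^t$ satisfies $W-F^\top WF=I$ and $\|W\|\le\mathcal C$. If $\nu=(I-sF)\xi$ with $|s|\le1$, then
\[
|\xi|^2\le\xi^\top W\xi-(\xi-\nu)^\top W(\xi-\nu)\le2\xi^\top W\nu\le2\mathcal C|\xi||\nu|.
\]
This gives the first bound.

For the second, fix a unit vector $X_0$. By Cramer's rule, each entry of $(I-sF)^{-1}X_0=\sum_ts^tF^tX_0$ is a polynomial in $s$ of degree less than $L$, divided by $(1-fs)^L$. Equip this $L$-dimensional space of functions with the $\ell_2$ norm of the Taylor coefficients. The Laguerre functions
\[
\frac{\sqrt{1-f^2}}{1-fs}\Big(\frac{s-f}{1-fs}\Big)^k,\qquad0\le k<L,
\]
form an orthonormal basis, and each has squared modulus at most $(1+|f|)/(1-|f|)$ for $|s|\le1$. Expand each entry in this basis, apply the Cauchy--Schwarz inequality, and sum over the entries. Since $\sum_t|F^tX_0|^2\le\mathcal C$, the second bound follows.

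{\bf An explicit combination of resolvents.} Stacking \eqref{eq:costate} over the agents gives $K^\circ(I-hF)=-\kappa F$. Equivalently, $A(I-hF)=a_*^2F-hF^2$. Put
\[
\beta=\frac{a_*^2+h}{1+h}=a_*+\frac{(a_*-1)(a_*-h)}{1+h},
\]
so that $\beta>a_*>|h|$. The preceding identity factors as
\[
(A+\beta I)(I-hF)=(I+F)(\beta I-hF).
\]
Both factors on the right are invertible. Partial fractions give
\[
Y:=(\beta+h)(A+\beta I)^{-1}=(1+h)(I+F)^{-1}-\frac{h(\beta-1)}\beta\Big(I-\frac h\beta F\Big)^{-1},
\]
and therefore
\begin{equation}\label{eq:Ybound}
\|Y\|\le3a_*\mathcal M.
\end{equation}
On the other hand, the definition of $A$ gives
\begin{equation}\label{eq:Y}
Y=(I-bZ)(I-\mu Z)^{-1}=I+(\mu-b)\sum_{k=1}^{L-1}\mu^{k-1}Z^k,\qquad\mu=\frac{a^2+\beta h}{a(\beta+h)}.
\end{equation}
We also record that
\begin{equation}\label{eq:mu}
\mu-b=\frac{a^2-h^2}{a(\beta+h)}>0,\qquad1-\mu=\frac{(a-h)(\beta-a)}{a(\beta+h)}.
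\end{equation}

{\bf The case $\delta>0$.} Consider the function
\[
y(h)=\frac{a^2-h^2}{\kappa+(1+h)^2}.
\]
We have $y(-1)=(\delta+\kappa)/\kappa>\delta/(2\kappa)$. Also $y(a_*)<\delta/(2\kappa)$, because $(1+a_*)^2>\kappa$. Choose $h\in(-1,a_*)$ with $y=y(h)=\delta/(2\kappa)$. This choice does not depend on $L$, and $|h|<a_*<a$.

Since $\beta+h=(\kappa+(1+h)^2)/(1+h)$, the first formula in \eqref{eq:mu} gives $a\mu=h+y(1+h)$. Substituting $a^2=h^2+y(\kappa+(1+h)^2)$ and $\delta=a^2-1-\kappa$, we find
\[
a^2\gamma=a^2+\delta y-\kappa y^2=h^2+2hy(1+h)+y^2(1+h)^2=a^2\mu^2.
\]
The $(L,1)$ entry of \eqref{eq:Y} now shows that $\|Y\|^2\ge(\mu-b)^2\gamma^{L-2}$. By \eqref{eq:Ybound} and the second bound in \eqref{eq:resolvent}, $\mathcal C\ge c_{r,a}\gamma^L/L$.

{\bf The case $\delta\le0$.} Put $\varepsilon=\max\{a_*-a,L^{-1/2}\}$. Since $\Lambda\le a_*\max\{1,\sqrt r\}/\varepsilon$, it suffices to prove $\mathcal C\ge c_r/\varepsilon$. If $\varepsilon>1/2$, this follows from $\mathcal C\ge1$, with $h=0$.

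Otherwise take $h=a-\varepsilon$. Then $a>1/2$ and $h\ge a_*-2\varepsilon\ge a_*-1>0$. The second expression for $\beta$ gives $\beta-a_*\le a_*-h\le2\varepsilon$. Hence $0<\beta-a\le3\varepsilon$ and $1\le\beta+h\le3a_*$. By \eqref{eq:mu},
\[
0<\mu<1,\qquad1-\mu\le6\varepsilon^2,\qquad\mu-b\ge\frac\varepsilon{3a_*}.
\]
Let $N=\lfloor L/2\rfloor$, so that $N\ge L/3\ge1/(3\varepsilon^2)$. Testing \eqref{eq:Y} on the all-ones vector $\mathbf 1$ and using \eqref{eq:geom}, we obtain
\[
\|Y\|\ge\frac{\mathbf 1^\top Y\mathbf 1}L\ge\frac{\mu-b}2\sum_{k=0}^{N-1}\mu^k\ge\frac\varepsilon{6a_*}\cdot\frac1{9\varepsilon^2}=\frac1{54a_*\varepsilon}.
\]
By \eqref{eq:Ybound} and the first bound in \eqref{eq:resolvent}, $\mathcal C\ge1/(324a_*^2\varepsilon)$. \qed

\end{document}
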